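# Global Exactness of the SQP Merit Functional in Distributed Control of the Instationary Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact penalty functional that globalizes SQP-methods for two-dimensional velocity tracking is studied on the whole space. The controls act everywhere, and lie either in $L^2(V^*)$ with no-slip conditions or in $L^2$ with periodic conditions. The residual of the state equation is measured in the control norm, the initial residual is suitably weighted, and the target has one time derivative. For every viscosity and data of any size, all stationary points of the penalty functional obey an a-priori bound that does not depend on the penalty parameter. Above one threshold they are exactly the KKT points. The proof rests on a Pohozaev-type identity for the optimality system. For smoother data and small control cost, the KKT point is unique. A periodic example with a single actuator has unbounded local minimizers and no such threshold.

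**Key words.** exact penalty functional, SQP-method, Navier-Stokes equations, Pohozaev identity, cheap control.

**AMS subject classification.** 49K20, 49M37, 76D55.

## 1 Introduction

This paper deals with the stationary points of the merit functional for the control problem

$$
(1.1)\qquad\left\{\begin{array}{l}
\text{minimize}\quad J(y,u)=\frac12|y-z|^2_{L^2(Q)}+\frac c2|u|_U^2\\[2pt]
\text{subject to}\\
y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in } Q=(0,T)\times\Omega,\\
y(0)=y_0,
\end{array}\right.
$$

in two space dimensions, with $\nu,c>0$. Hintermüller and Hinze [7] write the constraints as $e(y,u)=0$ and globalize the SQP-method by a line search on $\phi_\mu=J+\mu|e|$. In their convergence theorem the iterates, the multipliers and the penalty parameter are assumed to stay bounded. The final value of $\mu$ may thus depend on the run. We ask:

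*Is there a single $\mu$ for which the stationary points of $\phi_\mu$ in the whole space are exactly the KKT points of (1.1)?*

A positive answer requires the set of all KKT points to be bounded. Global minimizers are bounded by comparison with $u=0$, but no such comparison is available for local minimizers or saddle points. Gronwall's lemma for the adjoint equation only bounds $c|u|_U$ by a function growing exponentially in $|u|_U$.

We work in two settings, (D) and (P), defined below together with the assumptions (A1) and (A2).

- Under (A1) the answer is yes, for all $\nu$ and $c$ and without smallness of the data. Every stationary point of every $\phi_\mu$ satisfies $\phi_\mu\le C(1+c)$ (Theorem 3.1). For a fluid initially at rest, the bound on the KKT points is explicit and independent of $\nu$ (Corollary 3.1).
- Under (A2) there is exactly one KKT point if $c$ is *small* (Theorem 4.1). The target need not match $y_0$ or be close to an uncontrolled flow.
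- In (P), uniqueness can fail for intermediate $c$. If the controls are restricted to one actuator, the answer to the question can be no (Section 5).

No-slip conditions with controls in $L^2(Q)$, as in the computations of [7], are not covered; see Remark 5.1. Nor do we remove the boundedness assumptions on the iterates in [7].

Exactness relative to a compact set is classical, see Di Pillo and Grippo [6]. The closest global result is that of Lemoine and Münch [11]: a least-squares functional for the state equation alone has no critical point other than the solution. Their proof tests with the Newton direction, which gives no sign once a tracking term is present. Ali, Deckelnick and Hinze [2] certify that a given KKT point of a semilinear problem is a global minimizer, which does not exclude other KKT points. Uniqueness for an optimality system of fluid control is proved in [3] under size restrictions, while [4] shows that nonlinear tracking problems have several minimizers for suitable data. We know of no earlier a-priori bound for all KKT points of (1.1). Our tool is the scaling argument of Pohozaev [13], applied to the symmetry $y\mapsto sy(st,\cdot)$ of the Euler equations.

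Let $H$ and $V$ be the solenoidal subspaces of $L^2$ and $H^1$ for the given boundary conditions, $P$ the projection onto $H$, and $A$ the Stokes operator. The two settings are as follows.

**(D)** $\Omega$ is a bounded $C^2$ domain or a convex polygon, $y=0$ on $\partial\Omega$, and $|v|_V=|\nabla v|_{L^2}$. We put
$$(F,G,D)=(V^*,H,V),\qquad\Lambda=A,\qquad M=L^4(Q).$$

**(P)** $\Omega=\mathbb R^2/(2\pi\mathbb Z)^2$, mean values are unrestricted, and $V$ carries the $H^1$-norm. We put
$$(F,G,D)=(H,V,D(A)),\qquad\Lambda=I,\qquad M=L^4(W^{1,4}).$$

Here $L^2(F)$ abbreviates $L^2(0,T;F)$, and so on. In both settings
$$U=L^2(F),\qquad Y=H^1(F)\cap L^2(D),\qquad X=Y\times U,\qquad E=L^\infty(G)\cap L^2(D).$$
Thus (D) is the framework of [7] with all forces admitted as controls. The same control norm is used for the heat equation in [10].

Duals are taken with respect to the $L^2$ pairing. We write $\langle\cdot,\cdot\rangle$ for the pairing of $U$ and $U^*$, so that $\Lambda:U^*\to U$ is the Riesz map. Norms and inner products without subscript are those of $L^2(Q)$, or of $L^2(\Omega)$ at a fixed time. With $H^{2,1}=H^1(H)\cap L^2(D(A))$ one has
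$$H^{2,1}\subset Y\subset E\subset M\subset L^4(Q),\qquad Y\subset C([0,T];G),\qquad |\nabla v|_{L^4}\le C|v|_{H^{2,1}}.$$

Set $b(v,w)=P(v\cdot\nabla)w$, $\;b'(v)w=b(v,w)+b(w,v)$, and
$$N(y)=y_t+\nu Ay+b(y,y),\qquad e=(e^1,e^2)=\big(N(y)-u,\ y(0)-y_0\big).$$
The merit functional is
$$\phi_\mu(y,u)=J(y,u)+\mu\big(|e^1|_U+\omega|e^2|_G\big).$$
Throughout we assume

**(A1)** $\quad y_0\in G,\quad z\in H^1(H),\quad \omega>\sqrt{\nu/2}.$

The weight $\omega=1$ of [7] is admitted whenever $\nu<2$.

We use the following standard facts, see [8, 14, 15], and [9] for polygons. The map $y\mapsto(N(y),y(0))$ is a smooth diffeomorphism from $Y$ onto $U\times G$, and the inverse of its derivative is bounded on bounded sets. If $N(y)\in L^2(H)$, then $y$ is of class $H^{2,1}$ on $(\tau,T)$ for every $\tau>0$. Problem (1.1) has a global minimizer, by the direct method as in [1].

**Proposition 1.1.** Let $y\in Y$.

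i. For $v\in M$ and $w\in E$ with solenoidal values, $|b(v,w)|_U+|b(w,v)|_U\le C|v|_M|w|_E$.

ii. $\nu|Ay|_U\le|N(y)|_U+\sqrt{\nu/2}\,|y(0)|_G$ and $|y|_E\le C(|N(y)|_U+|y(0)|_G)$.

iii. For $f\in L^2(H)$ the problem $-q_t+\nu Aq+b'(y)^*q=f$, $q(T)=0$, has a unique solution $q\in H^{2,1}$, and $|q|_{H^{2,1}}\le C(|y|_{L^4})|f|$.

iv. If $w\in Y$, $w(0)=0$, and $s=N(y+w)-N(y)$ or $s=N'(y)w$, then $|w|_{L^4}\le C(|y|_{L^4})|s|_U$.

*Proof.* Part i is Hölder's inequality, after an integration by parts in (D).

For ii, note that $(b(y,y),Ay)_F=0$. This is the energy identity in (D) and the enstrophy identity in (P). Hence $a=\nu|Ay|_U$ satisfies
$$a^2\le a|N(y)|_U+\tfrac\nu2|y(0)|_G^2,$$
which gives the first bound. The same test on $(0,t)$, together with the energy identity, gives the second.

For iii, we have
$$(1.2)\qquad b'(y)^*q=-P\big((\nabla q+\nabla q^t)y\big).$$
At a fixed time its norm is at most $C|y|_{L^4}|q|_V^{1/2}|q|_{D(A)}^{1/2}$. Test a Galerkin approximation with $q+Aq$ and apply Gronwall's lemma with the coefficient $C(1+|y(t)|_{L^4}^4)$.

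For iv, test with $w$. The convective terms contribute at most $|y|_{L^4}|w|_{L^4}|\nabla w|$, and Gronwall's lemma applies with the same coefficient. □

## 2 Stationarity conditions

For $y\in Y$ let $\lambda=\lambda(y)\in H^{2,1}$ solve
$$(2.1)\qquad-\lambda_t+\nu A\lambda+b'(y)^*\lambda=z-y,\qquad\lambda(T)=0.$$
Integration by parts gives
$$(2.2)\qquad(y-z,v)+\langle N'(y)v,\lambda\rangle+(\lambda(0),v(0))=0\quad\text{for all }v\in Y.$$
Since $e_y$ is an isomorphism, $(\lambda,\lambda(0))$ is the only multiplier for which the $y$-derivative of the Lagrangian $L$ vanishes. Therefore $x=(y,u)$ is a KKT point if and only if $e(x)=0$ and $cu=\Lambda\lambda$.

We call $x$ *stationary* for $\phi_\mu$ if all directional derivatives of $\phi_\mu$ at $x$ are nonnegative.

**Lemma 2.1.** The point $x$ is stationary for $\phi_\mu$ if and only if $cu=\Lambda\lambda$ and
$$(2.3)\qquad\begin{aligned}&|\lambda|_{U^*}\le\mu,&&\langle e^1,\lambda\rangle=\mu|e^1|_U,\\&|\lambda(0)|_{G^*}\le\mu\omega,&&(\lambda(0),e^2)=\mu\omega|e^2|_G.\end{aligned}$$

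*Proof.* Write $\phi_\mu=J+\Psi\circ e$. Stationarity means that $\delta=0$ minimizes the continuous convex function $J_x(x)\delta+\Psi(e(x)+e_x(x)\delta)$. Equivalently, $J_x(x)+e_x^*(x)\ell=0$ for some $\ell\in\partial\Psi(e(x))$. The $y$-component forces $\ell=(\lambda,\lambda(0))$, and the $u$-component is $cu=\Lambda\lambda$. The inclusion $\ell\in\partial\Psi(e(x))$ is (2.3). □

In particular, every KKT point is stationary for all sufficiently large $\mu$, where "sufficiently large" depends a priori on the point.

## 3 Exactness of the merit functional

### 3.1 A Pohozaev identity

Formally, we test the adjoint equation with $y+ty_t$. This function need not belong to $Y$, so we argue through the Hamiltonian. The identity is stated for the deviation $(w,q)$ from a reference pair $(\bar y,\bar\lambda)$ with residuals $(g,\zeta)$. A nonzero reference pair is needed only in Section 4.

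**Lemma 3.1.** Let $\rho>0$, $w\in Y$, $q\in H^{2,1}$ and $s=\rho\Lambda q$ satisfy
$$(3.1)\qquad\left\{\begin{aligned}w_t+\nu Aw+b'(\bar y)w+b(w,w)+g&=s,\\-q_t+\nu Aq+b'(\bar y+w)^*q+b'(w)^*\bar\lambda+w+\zeta&=0,\\q(T)=\bar\lambda(T)&=0.\end{aligned}\right.$$
On each interval $(\tau,T)$, $\tau>0$, let $w\in H^{2,1}$, $\ \bar y,\bar\lambda\in H^1(D(A))$ and $g,\zeta\in H^1(H)$. On $(0,T)$ let
$$\bar y,t\bar y_t\in M,\qquad\bar\lambda,t\bar\lambda_t\in L^2(V),\qquad g,tg_t\in U,\qquad\zeta,t\zeta_t\in L^2(H).$$
Then
$$(3.2)\qquad\begin{aligned}&\tfrac32\langle s,q\rangle+\tfrac12|w|^2+\tfrac T2|w(T)+\zeta(T)|^2+(q(0),w(0))\\&\quad=\nu\langle Aw,q\rangle+\tfrac T2|\zeta(T)|^2+(t\zeta_t,w)\\&\qquad+\langle b'((t\bar y)_t)w+2g+tg_t,\,q\rangle-\langle b(w,w),\bar\lambda-t\bar\lambda_t\rangle.\end{aligned}$$

*Proof.* Define, pointwise in time,
$$h=\tfrac12(s,q)-\big(\nu Aw+b'(\bar y)w+b(w,w)+g,\,q\big)-(b(w,w),\bar\lambda)-\tfrac12|w|^2-(\zeta,w).$$
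Then $h\in L^1(0,T)$. On $[\tau,T]$ the function $h$ is absolutely continuous and may be differentiated by the product rule. Indeed, this holds for $w,q\in C^1([\tau,T];D(A))$. Such functions are dense in $H^{2,1}\subset C([\tau,T];V)$, and all terms pass to the limit.

By (3.1), the terms of $h'$ containing $q_t$ add up to $(w_t,q_t)$, and those containing $w_t$ add up to $-(q_t,w_t)$. Hence
$$h'=-(b'(\bar y_t)w+g_t,q)-(b(w,w),\bar\lambda_t)-(\zeta_t,w).$$
Using $b'(w)w=2b(w,w)$, we also obtain from (3.1)
$$(q,w)'=(s-g,q)+(b(w,w),q)+2(b(w,w),\bar\lambda)+|w|^2+(\zeta,w).$$
The cubic term $(b(w,w),q)$ cancels in the sum $(q,w)'+h$. Thus
$$\begin{aligned}\big((q,w)+th\big)'={}&\tfrac32(s,q)-\nu(Aw,q)+\tfrac12|w|^2-(t\zeta_t,w)\\&-\big(b'((t\bar y)_t)w+2g+tg_t,\,q\big)+(b(w,w),\bar\lambda-t\bar\lambda_t).\end{aligned}$$
Integrate over $(\tau,T)$ and use $h(T)=-\frac12|w(T)|^2-(\zeta(T),w(T))$. Since $h\in L^1(0,T)$, there is a sequence $\tau\to0$ along which $\tau h(\tau)\to0$. Passing to the limit gives (3.2). □

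### 3.2 A-priori bounds

The viscous term in (3.2) has no sign. By Proposition 1.1 ii, however, its leading part is at most $1\cdot\langle s,q\rangle$, whereas the left-hand side contains $\frac32\langle s,q\rangle$. This margin gives the main result.

**Theorem 3.1 (Global exactness).** Let (A1) hold in setting (D) or (P). There is a constant $C_*$, depending only on $\Omega,T,\nu,\omega,y_0$ and $z$, with the following properties for every $c>0$.

1. For every $\mu>0$, every stationary point $x$ of $\phi_\mu$ satisfies
$$(3.3)\qquad\phi_\mu(x)+|\lambda|_{U^*}+\omega^{-1}|\lambda(0)|_{G^*}\le C_*(1+c).$$
2. Every KKT point satisfies (3.3), with $\phi_\mu(x)=J(x)$.
3. If $\mu>C_*(1+c)$, the stationary points of $\phi_\mu$ in $X$ are exactly the KKT points of (1.1).

*Proof.* Let $x$ be stationary. Put $f=N(y)=u+e^1$ and $m=|\lambda|_{U^*}=c|u|_U\le\mu$. By (2.3) and the equality case of the Cauchy-Schwarz inequality, $e^1=\sigma\Lambda\lambda$ with $\sigma\ge0$. Hence $f=\rho\Lambda\lambda$ with $\rho=c^{-1}+\sigma$, and
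$$(3.4)\qquad\langle f,\lambda\rangle=m|f|_U=c|u|_U^2+\mu|e^1|_U.$$
Since $\lambda\in H^{2,1}$, we have $f\in L^2(H)$. Lemma 3.1 therefore applies with $(w,q)=(y,\lambda)$, $\ \bar y=\bar\lambda=g=0$ and $\zeta=-z$. Using $T|z(T)|^2+|tz_t|^2=|(tz)_t|^2$, we can write it as
$$(3.5)\qquad\begin{aligned}&\tfrac32m|f|_U+\tfrac12|y+tz_t|^2+\tfrac T2|y(T)-z(T)|^2+\mu\omega|e^2|_G\\&\qquad=\nu\langle Ay,\lambda\rangle+\tfrac12|(tz)_t|^2-(\lambda(0),y_0).\end{aligned}$$
Proposition 1.1 ii yields
$$(3.6)\qquad\nu\langle Ay,\lambda\rangle\le m|f|_U+m\sqrt{\nu/2}\,(|y_0|_G+|e^2|_G).$$

To estimate the last term of (3.5), let $\kappa=\min\{\frac14,\frac12(\omega-\sqrt{\nu/2})\}$. Multiplying $e^{-tA}y_0$ by a cutoff function supported near $t=0$, we obtain $\hat y\in Y$ with $\hat y(0)=y_0$ and $|\hat y|_M$ as small as we please. By Proposition 1.1 i and ii, we can fix $\hat y$, independently of $x,c,\mu$, so that
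$$|N'(y)\hat y|_U\le C+\kappa(|f|_U+|e^2|_G).$$
Then (2.2) with $v=\hat y$ gives
$$(3.7)\qquad-(\lambda(0),y_0)\le m\big(C+\kappa|f|_U+\kappa|e^2|_G\big)+C|y-z|.$$
Insert (3.6) and (3.7) into (3.5) and use $m\le\mu$ in the terms containing $e^2$. This gives
$$\tfrac14m|f|_U+\tfrac12|y+tz_t|^2+\kappa\mu|e^2|_G\le C(1+m+|y-z|).$$
By (3.4) and $|y-z|\le|y+tz_t|+|(tz)_t|$, it follows that
$$\phi_\mu(x)\le C(1+m+|y-z|).$$
But $m^2\le2c\,\phi_\mu(x)$ and $|y-z|^2\le2\phi_\mu(x)$. Young's inequality now gives $\phi_\mu(x)\le C(1+c)$, and hence $m\le C(1+c)$.

Next take $v=e^{-tA}v_0$ in (2.2), with $|v_0|_G\le1$. By Proposition 1.1 and (3.4),
$$\begin{aligned}|\lambda(0)|_{G^*}&\le C\big(|y-z|+m+m|y|_E\big)\\&\le C\big(|y-z|+m+m|f|_U+\mu|e^2|_G\big)\le C(1+c).\end{aligned}$$
This proves assertion 1.

Assertion 2 follows because a KKT point is stationary for some $\mu$.

Finally let $\mu>C_*(1+c)$. At a stationary point both inequalities in (2.3) are then strict, so the two equalities force $e^1=0$ and $e^2=0$. Conversely, by assertion 2 every KKT point satisfies (2.3). □

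**Corollary 3.1 (Start from rest).** If $y_0=0$, then for all $\nu,c>0$ every KKT point satisfies
$$c|u|_U^2+|y+tz_t|^2+T|y(T)-z(T)|^2\le|(tz)_t|^2.$$
Moreover, if $\mu>\sqrt c\,|(tz)_t|$, every stationary point of $\phi_\mu$ satisfies $e^1=0$.

*Proof.* For $y_0=0$, relations (3.5) and (3.6) show that every stationary point satisfies
$$m|f|_U+|y+tz_t|^2+T|y(T)-z(T)|^2\le|(tz)_t|^2.$$
By (3.4), $m|f|_U\ge c|u|_U^2=m^2/c$. This gives the first claim and the bound $m\le\sqrt c\,|(tz)_t|$. The second claim follows from (2.3). □

**Corollary 3.2.** The set of KKT points is compact in $X$. If the reduced Hessian is invertible at each of them, the set is finite and
$$\sum_x(-1)^{i(x)}=1,$$
where $i(x)$ is the number of negative eigenvalues of the reduced Hessian at $x$.

*Proof.* Let $y(u)$ be the state belonging to $u$, and put $\mathcal K(u)=\Lambda\lambda(y(u))$. The reduced gradient is $cu-\mathcal K(u)$. The map $\mathcal K$ is smooth. It is compact by Proposition 1.1 ii and iii, since $H^{2,1}$ embeds compactly in $U^*$.

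For $0<\theta\le1$, a solution of $u=\theta\mathcal K(u)/c$ is a KKT control for the weight $c/\theta$. By Theorem 3.1 it satisfies $|u|_U^2\le2C_*(1+1/c)$. Hence the zero set of $I-\mathcal K/c$ is compact, and the Leray-Schauder degree of this map on a large ball is one. The index formula for nondegenerate zeros [5] completes the proof. □

## 4 Uniqueness analysis

### 4.1 A criterion

The following two-point argument is of a familiar type, compare [2, 3]. The difficulty is to verify its hypothesis at *all* KKT points.

**Lemma 4.1.** For every $K>0$ there is $\kappa_K>0$, independent of $c$, such that at most one KKT point satisfies
$$(4.1)\qquad|y|_{L^4}\le K,\qquad|\nabla\lambda|_{L^4}\le\kappa_K\sqrt c.$$
At such a point the reduced Hessian is bounded below by $\frac c2I$.

*Proof.* Given two such points, put $w=y_2-y_1$ and $s=u_2-u_1$. Then $N'(y_1)w=s-b(w,w)$ and $N'(y_2)w=s+b(w,w)$. Subtracting the two relations (2.2) with $v=w$ gives
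$$|w|^2+c|s|_U^2=-\langle b(w,w),\lambda_1+\lambda_2\rangle.$$
By Proposition 1.1 iv,
$$|\langle b(w,w),\lambda_j\rangle|\le|w|\,|w|_{L^4}|\nabla\lambda_j|_{L^4}\le C(K)\kappa_K\big(|w|^2+c|s|_U^2\big).$$
Choose $\kappa_K$ with $C(K)\kappa_K\le\frac14$. Then $w=0$ and $s=0$.

The reduced Hessian in the direction $s$ equals $|w|^2+c|s|_U^2+2\langle b(w,w),\lambda\rangle$, where now $N'(y)w=s$ and $w(0)=0$. The same estimate gives the lower bound. □

### 4.2 Large and small control costs

For small $c$ we assume in addition

**(A2)** $\quad y_0\in D(A),\quad z\in H^{2,1},\quad z_t\in H^{2,1}.$

**Theorem 4.1.** Let (A1) hold in setting (D) or (P). There is $c_1>0$ such that (1.1) has exactly one KKT point for $c\ge c_1$. If (A2) holds as well, there is $c_0>0$ such that the same is true for $0<c\le c_0$. In both cases this point is the global minimizer, and its reduced Hessian is bounded below by $\frac c2I$.

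*Proof.* A global minimizer exists and is a KKT point. It therefore suffices to verify (4.1) at all KKT points.

For $c\ge1$, Theorem 3.1 gives $|u|_U^2\le4C_*$. By Proposition 1.1, $|y|_{L^4}$ and $|\nabla\lambda|_{L^4}$ are then bounded independently of $c$. Hence (4.1) holds for large $c$.

Now let $c=\epsilon^2$ be small, and fix $\eta\in(0,1]$, to be chosen at the end. The symbols $o(1)$ and $o(\epsilon)$ refer to $\epsilon\to0$ with $\eta$ fixed, uniformly over all KKT points. Constants $C$ depend on neither $\eta$ nor $\epsilon$.

*Step 1: a reference pair.* We add to $z$ the initial and terminal layers known from linear cheap control [12]. By (A2), $N(z)\in H^1(H)$ and $d:=y_0-z(0)\in D(A)$. Choose $\bar u$, smooth in time and with values in the span of finitely many eigenfunctions of $A$, such that
$$|N(z)-\bar u|_U+|t(N(z)-\bar u)_t|_U\le\eta.$$
The operator $S=\Lambda^{1/2}$ commutes with $A$ and satisfies $S\ge s_0>0$. Define
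$$\xi(t)=-\epsilon S^{-1}\frac{\sinh((T-t)S/\epsilon)}{\cosh(TS/\epsilon)}\,d-\epsilon^2\Lambda^{-1}\frac{\cosh(tS/\epsilon)}{\cosh(TS/\epsilon)}\,\bar u(T),$$
$$r=\xi_t,\qquad\bar y=z+r,\qquad\bar\lambda=\epsilon^2\Lambda^{-1}\bar u+\xi.$$
Then $\epsilon^2r_t=\Lambda\xi$, $\ \bar y(0)=y_0$ and $\bar\lambda(T)=0$.

On the spectral value $\sigma\ge s_0$, the two quotients and their analogues in $r$ and $r_t$ are bounded by $2e^{-t\sigma/\epsilon}$ and $2e^{-(T-t)\sigma/\epsilon}$, respectively. Put $k(t)=e^{-s_0t/(2\epsilon)}+e^{-s_0(T-t)/(2\epsilon)}$. Since $\theta e^{-\theta}\le e^{-\theta/2}$ for $\theta\ge0$, we find for $\epsilon\le1$
$$|r(t)|_{D(A)}+|tr_t(t)|_{D(A)}\le C_\eta k(t),\qquad|\xi(t)|_{D(A)}+|tr(t)|_{D(A)}\le C_\eta\epsilon k(t).$$
As $k\le2$ and $k\to0$ in $L^4(0,T)$, the function $r$ is bounded in $E$, and
$$(4.2)\qquad r,\ tr_t=o(1),\qquad\bar\lambda,\ t\bar\lambda_t=o(\epsilon)\qquad\text{in }L^4(D(A))\subset M.$$

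The residuals of the reference pair are
$$\begin{aligned}g&:=N(\bar y)-c^{-1}\Lambda\bar\lambda=N(z)-\bar u+\nu Ar+b'(z)r+b(r,r),\\\zeta&:=-\bar\lambda_t+\nu A\bar\lambda+b'(\bar y)^*\bar\lambda+\bar y-z=-\epsilon^2\Lambda^{-1}\bar u_t+\nu A\bar\lambda+b'(\bar y)^*\bar\lambda.\end{aligned}$$
Apply $t\partial_t$ by the product rule. In $g$ and $tg_t$, every bilinear term has one factor $r$ or $tr_t$, and its other factor is bounded in $E$. For $\zeta$ and $t\zeta_t$ use (1.2). Proposition 1.1 i and (4.2) give
$$(4.3)\qquad|g|_U+|tg_t|_U\le\eta+o(1),\qquad|\zeta|+|t\zeta_t|=o(\epsilon).$$
Moreover $T|\zeta(T)|^2=|\zeta|^2+2(\zeta,t\zeta_t)=o(\epsilon^2)$.

*Step 2: every KKT point is close to the reference pair.* Given a KKT point, put
$$w=y-\bar y,\qquad q=\lambda-\bar\lambda,\qquad s=c^{-1}\Lambda q,\qquad R=|s|_U+|w|/\epsilon.$$
Then $w(0)=0$, and the hypotheses of Lemma 3.1 hold with $\rho=1/c$.

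We claim that for $v=\bar y$ and for $v=(t\bar y)_t$,
$$(4.4)\qquad|b'(v)w|_U\le o(1)\,(|w|_E+|w|/\epsilon).$$
By (4.2), $v$ converges in $M$ to an element of $H^{2,1}$. Given $\theta>0$, there is thus a fixed $v_\theta\in L^\infty(D(A))$ with $|v-v_\theta|_M\le\theta$ for small $\epsilon$. Proposition 1.1 i bounds $|b'(v-v_\theta)w|_U$ by $C\theta|w|_E$. By Hölder's inequality and interpolation,
$$|b'(v_\theta)w|_U\le C_\theta|w|_{L^2(G)}\le\theta|w|_E+C_\theta'|w|.$$
Since $\theta$ is arbitrary and $C_\theta'\epsilon\to0$, the claim follows.

The first equation of (3.1) reads $N(w)=s-g-b'(\bar y)w$. Proposition 1.1 ii, (4.3) and (4.4) therefore give, for small $\epsilon$,
$$(4.5)\qquad|w|_E\le C(1+R),\qquad\nu|Aw|_U\le|s|_U+\eta+o(1)(1+R).$$
By (4.2) and (4.5),
$$|\langle b(w,w),\bar\lambda-t\bar\lambda_t\rangle|\le|w|\,|w|_{L^4}\,|\nabla(\bar\lambda-t\bar\lambda_t)|_{L^4}\le o(\epsilon^2)R(1+R).$$
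Divide (3.2) by $\epsilon^2$, and note that $\langle s,q\rangle=\epsilon^2|s|_U^2$ and $|q|_{U^*}=\epsilon^2|s|_U$. The preceding estimates yield
$$\tfrac32|s|_U^2+\frac{|w|^2}{2\epsilon^2}\le|s|_U^2+3\eta|s|_U+o(1)(1+R^2).$$
Consequently $\frac14R^2\le3\eta R+o(1)(1+R^2)$. For small $\epsilon$, every KKT point thus satisfies $R\le13\eta$.

*Step 3: conclusion.* By (4.2) and (4.5), $|y|_{L^4}\le K$ for small $\epsilon$, with $K$ independent of $\eta$. The second equation of (3.1) is
$$-q_t+\nu Aq+b'(y)^*q=-w-\zeta-b'(w)^*\bar\lambda.$$
The right-hand side has norm at most $13\eta\epsilon+o(\epsilon)$ in $L^2(Q)$. Proposition 1.1 iii and (4.2) give $|\nabla\lambda|_{L^4}\le C\eta\epsilon$ for small $\epsilon$. Choose first $\eta$ with $C\eta\le\kappa_K$, and then $c_0$ sufficiently small. Then (4.1) holds at every KKT point. □

### 4.3 Consequence for the SQP-method

**Corollary 4.1.** Let $(x^n)$ be bounded in $X$. Suppose that $e(x^n)\to0$ and that $L_x(x^n,\ell^n)\to0$ in $X^*$ for some multipliers $\ell^n$. Then $(x^n)$ is precompact, and its accumulation points are KKT points and satisfy (3.3). In the cases of Theorem 4.1, the whole sequence converges to the global minimizer.

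*Proof.* Put $\lambda^n=\lambda(y^n)$. Since $e_y(x^n)^{-1}$ is uniformly bounded, $\ell^n-(\lambda^n,\lambda^n(0))\to0$. Hence $cu^n-\Lambda\lambda^n\to0$.

The sequence $(\lambda^n)$ is bounded in $H^{2,1}$, so $(u^n)$ is precompact in $U$. Since $y^n$ depends continuously on $(u^n+e^1(x^n),\,y_0+e^2(x^n))$, the sequence $(y^n)$ is precompact in $Y$. Every limit is a KKT point, and Theorems 3.1 and 4.1 apply. □

In setting (D), the hypotheses of this corollary are what the proof of [7, Theorem 4.1] establishes for the globalized SQP-method. Under (A1) and (A2) and for $c\le c_0$, every run covered by that theorem therefore converges to the global minimizer, whatever its starting point.

## 5 Examples

Both examples use periodic conditions. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors and $\psi=\sin x_1\,\mathbf e_2$. Then $A\psi=\psi$ and $b(\psi,\psi)=0$. By (1.2), also $b'(\psi)^*\psi=0$.

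**Example 5.1 (Several KKT points for intermediate $c$).** Fix $c,\nu,T$ in setting (P), and let $y_0=K\psi$ and $z=-Ke^{-\nu t}\psi$. These data satisfy (A2).

Restricted to states $a(t)\psi$, problem (1.1) is linear-quadratic, with optimal value $j_0K^2$ for some $j_0>0$. The adjoint state of its solution is again a time-dependent multiple of $\psi$. This solution is therefore a KKT point of (1.1).

Now let $\chi$ be smooth, with $\chi(0)=\chi'(0)=0$ and $\chi=\pi$ on $[\tau,T]$. The pair
$$y=\chi'\mathbf e_1+Ke^{-\nu t}\sin(x_1-\chi)\,\mathbf e_2,\qquad u=\chi''\mathbf e_1$$
is feasible, and $y=z$ on $[\tau,T]$. Its cost is at most $C\tau K^2+C_\tau$. Choosing first $\tau$ small and then $K$ large makes this less than $j_0K^2$, so the global minimizer is a second KKT point.

For these data the KKT point is unique for small and for large weights, but not at the prescribed weight $c$.

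**Example 5.2 (One actuator).** Let $T=3$ and $y_0=0$. Choose smooth functions $a$ and $\chi$ with $a(0)=0$, $\ a=1$ on $[1,3]$, $\ \chi=0$ on $[0,1]$, and $\chi=1$ on $[2,3]$. Admit only the forces $uf$ with $u\in\mathbb R$, at the cost $\frac c2u^2$, where
$$f=\chi''\mathbf e_1+a'e^{-\nu t}\psi.$$
Since $\chi=0$ wherever $a'\ne0$, the state is
$$y(u)=u\chi'\mathbf e_1+uae^{-\nu t}\sin(x_1-u\chi)\,\mathbf e_2.$$
Take $z=K\vartheta(t)\psi$, with $\vartheta\ge0$ smooth, nonzero and supported in $(2,3)$. There are $k_1,k_2>0$, independent of $K$ and $c$, such that the reduced cost and its derivative are
$$\hat J(u)=\tfrac12(c+k_1)u^2-k_2Ku\cos u+\tfrac12|z|^2,$$
$$\hat J'(u)=u(c+k_1+k_2K\sin u)-k_2K\cos u.$$
Let $k_2K>c+k_1$. For every $n\ge1$, the derivative is negative at $2\pi n-\frac\pi2$ and positive at $2\pi n+\frac\pi2$. Hence there are local minimizers $u_n\to\infty$.

Their adjoint states satisfy $cu_n=\langle f,\lambda_n\rangle$, so $|\lambda_n|\to\infty$. Stationarity for $\phi_\mu$ requires $|\lambda_n|\le\mu$, as in Lemma 2.1. For every $\mu$, all but finitely many of these local minimizers thus fail to be stationary for $\phi_\mu$. Theorem 3.1 does not extend to arbitrary control operators.

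**Remark 5.1.** With no-slip conditions and $U=L^2(H)$, the identity (3.2) remains valid. The proof of Proposition 1.1 ii does not carry over, because walls generate enstrophy and $(b(y,y),Ay)$ need not vanish. Whether the KKT points are bounded in that case is left open.

## References

[1] Abergel, F., and Temam, R., *On some control problems in fluid mechanics*, Theoret. Comput. Fluid Dynamics, Vol. 1, pp. 303–325, 1990.

[2] Ahmad Ali, A., Deckelnick, K., and Hinze, M., *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., Vol. 65, pp. 261–288, 2016.

[3] Almeida, A., Chemetov, N. V., and Cipriano, F., *Uniqueness for optimal control problems of two-dimensional second grade fluids*, Electron. J. Differential Equations, Vol. 2022, No. 22, pp. 1–12, 2022.

[4] Christof, C., and Hafemeyer, D., *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, Math. Control Relat. Fields, Vol. 12, pp. 421–431, 2022.

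[5] Deimling, K., *Nonlinear Functional Analysis*, Springer-Verlag, Berlin, 1985.

[6] Di Pillo, G., and Grippo, L., *Exact penalty functions in constrained optimization*, SIAM J. Control Optim., Vol. 27, pp. 1333–1360, 1989.

[7] Hintermüller, M., and Hinze, M., *Globalization of SQP-methods in control of the instationary Navier-Stokes equations*, Preprint MATH-NM-11-2001, Technische Universität Dresden, 2001.

[8] Hinze, M., and Kunisch, K., *Second order methods for optimal control of time-dependent fluid flow*, SIAM J. Control Optim., Vol. 40, pp. 925–946, 2001.

[9] Kellogg, R. B., and Osborn, J. E., *A regularity result for the Stokes problem in a convex polygon*, J. Funct. Anal., Vol. 21, pp. 397–431, 1976.

[10] Langer, U., Steinbach, O., Tröltzsch, F., and Yang, H., *Space-time finite element discretization of parabolic optimal control problems with energy regularization*, SIAM J. Numer. Anal., Vol. 59, pp. 675–695, 2021.

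[11] Lemoine, J., and Münch, A., *A fully space-time least-squares method for the unsteady Navier-Stokes system*, arXiv:1909.05034, 2019.

[12] Lions, J.-L., *Perturbations singulières dans les problèmes aux limites et en contrôle optimal*, Lecture Notes in Mathematics 323, Springer-Verlag, Berlin, 1973.

[13] Pohozaev, S. I., *Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$*, Soviet Math. Dokl., Vol. 6, pp. 1408–1411, 1965.

[14] Temam, R., *Navier-Stokes Equations*, North-Holland, 1979.

[15] Temam, R., *Navier-Stokes Equations and Nonlinear Functional Analysis*, 2nd ed., SIAM, Philadelphia, 1995.
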